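# Tracking Drifting Halfspaces at the Optimal Rate under Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider predicting the labels of independent samples when the target halfspace in $\mathbb R^d$ may change, on each round, on a region of probability $\Delta$. Hanneke, Kanade and Yang gave a polynomial-time algorithm with error rate $O(\sqrt{\Delta d\log(1/\delta)})$, at confidence $1-\delta$, for homogeneous halfspaces under the uniform distribution on the sphere. We obtain error rate $O(\sqrt{\Delta(d+\log(1/\delta))})$ in polynomial time for arbitrary halfspaces under an arbitrary unknown log-concave distribution, and show that this is optimal for each such distribution. The algorithm adapts to unknown and varying drift rates. We obtain the same rate for homogeneous halfspaces whenever disagreement is comparable to angle, a case those authors left open, and give an active learning variant for that case. On the Boolean cube we obtain the rate up to a squared logarithm.

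## 1 Introduction

When the rule that labels a stream of data changes over time, a learner must balance having few examples against relying on outdated ones. If the rule changes on a region of probability at most $\Delta$ per round, within a class of VC dimension $d$, the best balance gives an error rate of order $\sqrt{d\Delta}$ [HL94, Lon99]. The general methods attaining this rate are not efficient. They use a window of about $\sqrt{d/\Delta}$ examples, about $d$ of which are mislabeled with respect to the current target.

For halfspaces, Helmbold and Long [HL94] achieve $\tilde O(d\sqrt\Delta)$ in polynomial time. Hanneke, Kanade and Yang [HKY15] achieve $O(\sqrt{\Delta d\log(1/\delta)})$, provided the halfspaces pass through the origin and the data are uniform on the sphere. This leaves open how much of that symmetry an efficient algorithm needs, and whether it can attain the optimal rate exactly.

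Our main result (Theorem 2) is a polynomial-time algorithm with error rate
$$O\Big(\sqrt{\Delta\,(d+\log(1/\delta))}\Big)$$
for **all halfspaces under every log-concave distribution**. The distribution is unknown and need not be centered or isotropic, the targets may be arbitrarily unbalanced, and the constant is universal. Theorem 6 gives a matching lower bound for each such distribution. We also reduce the expected mistake rate from $O(\sqrt{d\Delta\log(1/(d\Delta))})$ to the optimal $O(\sqrt{d\Delta})$. The key observation is that, under log-concavity, the labels corrupted by drift thin out exponentially with distance from the current boundary. Hinge loss minimization therefore succeeds without any localization.

We treat two further families. Crammer et al. [CEMV10] studied distributions under which the disagreement of two homogeneous halfspaces is comparable to their angle, and [HKY15, Section 5] left open whether its theorem extends to them. Under this angle condition we obtain the optimal rate in $O(d)$ time per round (Theorem 3). For subgaussian product distributions, including the uniform distribution on $\{-1,1\}^d$, we obtain the same rate up to a squared logarithm (Theorem 4). We do not know whether that factor is necessary.

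All three error guarantees are *adaptive*: they hold for arbitrary sequences of drift rates, which the algorithms are not told. The adaptive method of [HKY15] is inefficient, and its bound is larger by a logarithmic factor.

Finally, under the angle condition we give an *active learning* algorithm with the optimal mistake rate. It requests an $O(\sqrt{d\Delta})$ fraction of the labels (Theorem 5), compared with $O(\sqrt{d\Delta}\log^{3/2}(1/(d\Delta)))$ in [HKY15] for the uniform distribution. For this algorithm we bound only expected totals.

## 2 Definitions and Notation

We use the model of [HKY15]. The points $X_1,X_2,\ldots$ are independent with distribution $\mathcal P$. The targets $\mathbf h^*=(h_1^*,h_2^*,\ldots)$ form a fixed sequence in a class $\mathbb C$, and $Y_t=h_t^*(X_t)$. On round $t$ the learner chooses a classifier $\hat h_t$, not necessarily in $\mathbb C$, from the earlier examples. It makes a *mistake* if $\hat h_t(X_t)\ne Y_t$. Write $\rho(h,g)=\mathcal P(x:h(x)\ne g(x))$ and $\mathrm{er}_t(h)=\rho(h,h_t^*)$.

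For a sequence $\boldsymbol\Delta=(\Delta_t)_{t\ge2}$ in $[0,1]$, let $S_{\boldsymbol\Delta}$ be the set of target sequences with $\rho(h_{t-1}^*,h_t^*)\le\Delta_t$ for all $t$. We write $S_\Delta$ when every $\Delta_t$ equals $\Delta\in(0,1]$.

Throughout, $d\ge2$. The class $\mathbb C_{\rm aff}$ consists of the classifiers $\mathrm{sign}(f)$ with $f:\mathbb R^d\to\mathbb R$ affine, where $\mathrm{sign}(0)=1$. Its VC dimension is $d+1$. The class $\mathbb C_{\rm hom}$ consists of $h_w(x)=\mathrm{sign}(w\cdot x)$ with $\|w\|=1$.

For a confidence parameter $\delta\in(0,1/e]$ and a memory limit $M\in\mathbb N\cup\{\infty\}$, define
$$D=d+1+\lceil\ln(1/\delta)\rceil,\qquad 
\varepsilon_T=\min_{1\le m\le\min\{M,T-1\}}\Bigg(\sum_{j=T-m+1}^{T}\Delta_j+\frac Dm\Bigg).$$
For a constant drift rate,
$$\varepsilon_T\le3\sqrt{D\Delta}\qquad\text{whenever }\min\{M,T-1\}\ge\big\lceil\sqrt{D/\Delta}\,\big\rceil.\tag{1}$$

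Let $\mathrm{Log}(x)=\ln\max\{x,e\}$. The letters $c,C$ denote positive constants that may change between occurrences, and are universal unless stated otherwise. Running times count real arithmetic operations, and standard matrix decompositions are taken to be polynomial-time. We make the usual measurability assumptions.

## 3 Background

### 3.1 Statistical Rates

Long [Lon99], sharpening [HL94], proved that expected error $O(\sqrt{d\Delta})$ is achievable for classes of VC dimension $d$ when $\Delta$ is known. For unknown $\boldsymbol\Delta$, Theorem 1 of [HKY15] gives error of order
$$\min_{1\le m<T}\Bigg(\frac1m\sum_{i=T-m}^{T-1}\sum_{j=i+1}^T\Delta_j+\frac{d\,\mathrm{Log}(m/d)+\mathrm{Log}(1/\delta)}m\Bigg).$$
For $M=\infty$, our $\varepsilon_T$ is at most a constant times this expression, even with the factor $\mathrm{Log}(m/d)$ deleted. To see this, use the window $\lceil m/2\rceil$ in the definition of $\varepsilon_T$. Mazzetto and Upfal [MU23] study adaptation to more general distribution drift. None of these methods is known to be efficient for halfspaces.

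### 3.2 Efficient Tracking

Under the uniform distribution, the analysis of the modified Perceptron in [CEMV10] gives mistake rate $\tilde O((d\Delta)^{1/4})$. The improvement in [HKY15] uses the localized hinge loss minimization of [ABL17]. More recently, Ma et al. [MCDD26] obtained $\tilde O(\sqrt\Delta\,\gamma^{-3/2})$ for halfspaces with margin $\gamma$, along with results for Massart noise. Without a margin, their account of the literature lists [HL94] and [HKY15] as the best efficient guarantees.

### 3.3 Agnostic Learning

Drift can be treated as adversarial label noise. Efficient agnostic learners for $\mathbb C_{\rm aff}$ are now known with error $O(\mathrm{opt})+\epsilon$ under log-concave distributions [Zhe26], and with error $O(\mathrm{opt}\log^5(1/\mathrm{opt}))+\epsilon$ on the cube [DIM26]. However, a window of $n$ examples has noise rate about $n\Delta$, so this route gives the rate $\sqrt{d\Delta}$ only with sample size $O(d/\epsilon)$. Those guarantees are stated for sample size $\mathrm{poly}(d,1/\epsilon)$.

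## 4 Adapting to Unknown Drift Rates

This section reduces tracking to approximately fitting a sample. Here $\mathbb C$ is any class of VC dimension at most $d+1$, and Fit is a procedure mapping labeled samples to $\mathbb C$.

Let $K,n\ge1$ and $k\ge d+1$ be integers. We call Fit **$K$-accurate at $(n,k)$** if the following holds for all $h,g_1,\ldots,g_n\in\mathbb C$ with $\rho(g_i,h)\le k/n$: with probability at least $1-e^{-k}$, its output on $(X_i,g_i(X_i))_{i\le n}$ mislabels at most $Kk$ of these examples.

In this situation, the number $Z$ of indices with $g_i(X_i)\neq h(X_i)$ satisfies $\mathbb Ee^Z\le e^{(e-1)k}$, so
$$\mathbb P(Z>3k)\le e^{-5k/4}.\tag{2}$$
In particular, empirical risk minimization is always $3$-accurate.

The following algorithm combines the idea, from [HKY15], of using the longest window that can be fitted with few mistakes with the majority-of-three rule of [AHLZ24].

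> **Algorithm: Vote** (on round $T$)
> 1. For $a=1,2,3$, let $W_a(n)$ be the examples from times $T-3i+a-1$, for $i=1,\ldots,n$.
> 2. Let $\hat n_a$ be the largest integer $n\in[0,\min\{M,T-1\}/3]$ such that $\mathrm{Fit}(W_a(n))$ mislabels at most $KD$ examples of $W_a(n)$.
> 3. Let $\hat h_T$ be the majority vote of the classifiers $\hat g_a=\mathrm{Fit}(W_a(\hat n_a))$.

**Theorem 1.** *Suppose Fit is $K$-accurate at $(n,D)$ for all $n\le M$. For every $\boldsymbol\Delta$, every $\mathbf h^*\in S_{\boldsymbol\Delta}$ and every $T\ge2$, with probability at least $1-\delta$, Vote has $\mathrm{er}_T(\hat h_T)\le CK\varepsilon_T$.*

The proof uses two lemmas. The first is the standard relative deviation bound.

**Lemma 1** ([Vap98]). *Let $\mathcal F$ be a family of sets of VC dimension at most $v$, and let $N(F)$ count the points among $X_1,\ldots,X_n$ in $F$. For $s\ge1$, with probability at least $1-e^{-s}$, every $F\in\mathcal F$ satisfies*
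$$\max\{n\mathcal P(F)-2N(F),\ N(F)-2n\mathcal P(F)\}\le C\big(v\,\mathrm{Log}(n/v)+s\big).$$

For consistent voters, the next lemma is due to Aden-Ali et al. [AHLZ24] in expectation and to Rawal and Zhivotovskiy [RZ26] with high probability. We need it for voters that are only nearly consistent, so we give a full proof. The strategy of bounding moments of the overlap of two error regions comes from that line of work.

**Lemma 2.** *Fix $h\in\mathbb C$ and integers $n\ge1$, $k\ge d+1$. Let $(V_a,\hat g_a)$, $a=1,2,3$, be independent pairs with $V_a\sim\mathcal P^n$ and $\hat g_a\in\mathbb C$. With probability at least $1-3e^{-k}$, if each $\hat g_a$ disagrees with $h$ on at most $k$ points of $V_a$, then their majority vote $\hat h$ has $\rho(\hat h,h)\le Ck/n$.*

*Proof.* Let $E_a=\{x:\hat g_a(x)\ne h(x)\}$ if this set contains at most $k$ points of $V_a$, and let $E_a=\emptyset$ otherwise. Put $\mu=(n/k)\mathcal P$. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $E$ for any one of the $E_a$.

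*Sets.* Fix a set $A$. We claim that for $s\ge1$, with probability at least $1-2e^{-s}$,
$$\mu(E\cap A)\le C\big(\mathrm{Log}\,\mu(A)+s/k\big).$$
This is trivial if $n\mathcal P(A)\le8s$. Otherwise, by a Chernoff bound, at least $\lceil n\mathcal P(A)/2\rceil$ sample points lie in $A$ with probability at least $1-e^{-s}$. The claim follows by applying Lemma 1, with $v=k$ and distribution $\mathcal P(\cdot\mid A)$, to the first $\lceil n\mathcal P(A)/2\rceil$ of them. Integrating the tail gives $\|\mu(E\cap A)\|_{3k}\le C\,\mathrm{Log}\,\mu(A)$.

*Functions.* If $f\ge0$ is fixed and $\int f^4d\mu=1$, then $\mu(f>t)\le t^{-4}$. Minkowski's inequality gives
$$\Big\|\int_Ef\,d\mu\Big\|_{3k}\le\int_0^1C\,\mathrm{Log}(t^{-4})\,dt+\int_1^\infty t^{-4}dt=:C_0.\tag{3}$$

*Products.* We show by induction that, for $0\le j\le k$ and every fixed nonnegative $F\in L_2(\mu^j)$,
$$\Big\|\int_{E^j}F\,d\mu^j\Big\|_{3k/j}\le C_0^{2j/3}\|F\|_{L_2(\mu^j)}.\tag{4}$$
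For $j=0$, both sides equal the constant $F$. For $j\ge1$, normalize $\|F\|_{L_2(\mu^j)}=1$ and set
$$g(x)=\|F(x,\cdot)\|_{L_2(\mu^{j-1})},\qquad Z(x)=\frac1{g(x)}\int_{E^{j-1}}F(x,\cdot)\,d\mu^{j-1},$$
with $Z(x)=0$ where $g(x)=0$. Then $g^2d\mu$ is a probability measure, and Hölder's inequality gives
$$\int_{E^j}F\,d\mu^j=\int_EZg\,d\mu\le\Big(\int Z^3g^2d\mu\Big)^{1/3}\Big(\int_Eg^{1/2}d\mu\Big)^{2/3}.$$
By Minkowski's inequality and the inductive hypothesis, the first factor has $L_{3k/(j-1)}$ norm at most $C_0^{2(j-1)/3}$. By (3), the second has $L_{3k}$ norm at most $C_0^{2/3}$. Another application of Hölder's inequality proves (4).

*Overlaps.* Let $p_a(x_1,\ldots,x_k)=\mathbb P(x_1,\ldots,x_k\in E_a)$. By (4),
$$\|p_a\|_{L_2(\mu^k)}^2=\mathbb E\int_{E_a^k}p_a\,d\mu^k\le C_0^{2k/3}\|p_a\|_{L_2(\mu^k)}.$$
For $a\ne b$, independence and Cauchy–Schwarz now give $\mathbb E[\mu(E_a\cap E_b)^k]=\int p_ap_b\,d\mu^k\le C_0^{4k/3}$. Hence $\mu(E_a\cap E_b)\le eC_0^{4/3}$ with probability at least $1-e^{-k}$. The majority errs only where two voters err, so a union bound over the three pairs finishes the proof. ∎

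*Proof of Theorem 1.* We may assume $\varepsilon_T\le1$. Let $m$ attain the minimum defining $\varepsilon_T$, and put $n=\lfloor D/(3\varepsilon_T)\rfloor$. Then $n\ge D/(6\varepsilon_T)$ and $3n\le m$. Every target in the preceding $3n$ rounds is therefore within distance $\varepsilon_T\le D/n$ of $h_T^*$.

By accuracy and (2), with probability at least $1-6e^{-D}$, for each $a$ we have $\hat n_a\ge n$ and $h_T^*$ mislabels at most $3D$ examples of $W_a(n)$. Since then $W_a(n)\subseteq W_a(\hat n_a)$, the classifier $\hat g_a$ disagrees with $h_T^*$ on at most $(K+3)D$ points of $W_a(n)$.

The three voters use disjoint sets of rounds, so Lemma 2 applies with $k=(K+3)D$. It gives error at most $CKD/n\le CK\varepsilon_T$. The total failure probability is at most $9e^{-D}\le\delta$. ∎

## 5 Polynomial-Time Algorithms for Halfspaces

### 5.1 Arbitrary Log-Concave Distributions

The following is our main result.

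**Theorem 2.** *Let $\mathbb C=\mathbb C_{\rm aff}$, and let $\mathcal P$ have a log-concave density on $\mathbb R^d$. There is an algorithm, given only $d$, $\delta$ and $M$, that runs in time $\mathrm{poly}(d,\min\{M,T\})$ on round $T$ and has the following guarantee. For every $\boldsymbol\Delta$, every $\mathbf h^*\in S_{\boldsymbol\Delta}$ and every $T\ge2$, with probability at least $1-\delta$,*
$$\mathrm{er}_T(\hat h_T)\le C\varepsilon_T.$$
*In particular, for $\mathbf h^*\in S_\Delta$, $M=\lceil\sqrt{D/\Delta}\rceil$ and $T>M$, the time per round is $\mathrm{poly}(d,1/\Delta,\log(1/\delta))$ and the bound is*
$$O\Big(\sqrt{\Delta\,(d+\log(1/\delta))}\Big).$$
*Given $\Delta$, a variant running in time $\mathrm{poly}(d,1/\Delta)$ per round makes $O(\sqrt{d\Delta}\,T+\sqrt{d/\Delta})$ expected mistakes in the first $T$ rounds. All constants are universal.*

The algorithm is Vote with $K=85$ and the following subroutine. Let $\ell(z)=\max\{0,1-z\}$.

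> **Subroutine: HingeFit**$((x_1,y_1),\ldots,(x_n,y_n))$
> 1. Among affine $f$ with $\sum_if(x_i)^2\le n^5$, minimize $\sum_i\ell(y_if(x_i))$ to within additive error $1$.
> 2. Return $\mathrm{sign}(f)$.

In terms of the vector $(f(x_i))_{i\le n}$, Step 1 minimizes a $\sqrt n$-Lipschitz convex function over a ball of radius $n^{5/2}$ in a known subspace. Projected subgradient descent does this in time $\mathrm{poly}(n,d)$, however ill-conditioned $\mathcal P$ is.

The analysis rests on finding one affine function that has small hinge loss against *every* halfspace near the target. We use Prékopa's inequality [Pre73]: for convex sets $A,B$ and $t\in(0,1)$,
$$\mathcal P((1-t)A+tB)\ge\mathcal P(A)^{1-t}\mathcal P(B)^t.\tag{5}$$
In particular, the distribution function and the survival function of any affine function of $X\sim\mathcal P$ are log-concave.

**Lemma 3.** *For every $h\in\mathbb C_{\rm aff}$ and $r>0$ there is an affine $f$ such that*

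1. *$\mathcal P(|f|>j)\le e^{-4rj}$ for all integers $j\ge1$, and*
2. *every $g\in\mathbb C_{\rm aff}$ with $\rho(g,h)\le r$ satisfies $\mathbb E\exp\big(\tfrac12\ell(g(X)f(X))\big)\le1+40r$.*

*Proof.* If $h$ takes one of the values $\pm1$ with probability less than $8r$, let $f$ be the opposite constant. The loss is then $2$ with probability at most $9r$ and is $0$ otherwise, so both claims hold.

Otherwise, write $h=\mathrm{sign}(u)$. The function $u$ is nonconstant, so $U=u(X)$ has a continuous distribution function $F$, and $8r\le F(0)\le1-8r$. Choose $\tau>0$ with
$$\min\{F(\tau)-F(0),\ F(0)-F(-\tau)\}=4r,$$
and let $f=u/\tau$.

Since $F(-\tau)\le(1-4r)F(0)$, log-concavity gives $F(-j\tau)\le(1-4r)^jF(0)$. Likewise $1-F(j\tau)\le(1-4r)^j(1-F(0))$. Adding these proves the first claim.

Next we bound the mass of the band $|u|\le\tau$. By symmetry, suppose $F(0)-F(-\tau)=4r$. From $F(\tau)F(-\tau)\le F(0)^2$ we obtain
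$$F(\tau)-F(0)\le\frac{4rF(0)}{F(0)-4r}\le8r.$$
The band therefore has mass at most $12r$.

Now fix $g$ with $\rho(g,h)\le r$, and consider the convex sets
$$A_j=\{x:g(x)=-1,\ j\tau<u(x)\le(j+1)\tau\}.$$
We have $\mathcal P(A_0)\le r$, because $g\ne h$ there. We have $\mathcal P(A_{-1})\ge3r$, because the slab $-\tau<u<0$ has mass at least $4r$ and $h=-1$ on it. For $j\ge1$,
$$\tfrac j{j+1}A_{-1}+\tfrac1{j+1}A_j\subseteq A_0.$$
So (5) gives $(3r)^j\,\mathcal P(A_j)\le r^{j+1}$, that is, $\mathcal P(A_j)\le3^{-j}r$. The same bound holds for the sets $A'_j=\{g=1,\ j\tau<-u\le(j+1)\tau\}$.

The loss is at most $2$ in the band, at most $j+2$ on $A_j\cup A_j'$ for $j\geq 1$, and zero elsewhere. Consequently,
$$\mathbb E\exp\big(\tfrac12\ell(g(X)f(X))\big)\le1+12er+2er\sum_{j\ge1}(\sqrt e/3)^j\le1+40r.\qquad∎$$

*Proof of Theorem 2.* We show that HingeFit is $85$-accurate at every $(n,k)$. Given $h,g_1,\ldots,g_n$, take $f$ from Lemma 3 with $r=k/n$. By the first claim with $j=n^2$, this $f$ is feasible except with probability $ne^{-4kn}\le e^{-3k}$. By the second claim, independence and Markov's inequality,
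$$\mathbb P\Big(\sum_i\ell(g_i(X_i)f(X_i))>84k\Big)\le e^{40k-42k}=e^{-2k}.$$
Thus, with probability at least $1-e^{-k}$, the function found by HingeFit has total loss at most $84k+1\le85k$. Each mislabeled example contributes at least $1$ to this loss, which proves accuracy. Theorem 1 and (1) now give the error bounds.

For the mistake bound, replace Step 2 of Vote by the fixed choice $\hat n_a=n=\lceil\sqrt{d/\Delta}\rceil$, and predict arbitrarily in the first $3n$ rounds. For $t>3n$, the preceding $3n$ targets are within distance $3n\Delta\le12d/n$ of $h_t^*$. For every integer $k\ge12d$, accuracy, (2) and Lemma 2 (applied with $88k$) give
$$\mathbb P\big(\mathrm{er}_t(\hat h_t)>Ck/n\big)\le9e^{-k}.$$
This variant does not depend on $k$, so summing the tail gives $\mathbb E\,\mathrm{er}_t(\hat h_t)=O(d/n)=O(\sqrt{d\Delta})$. Summing over $t$ completes the proof. ∎

### 5.2 Distributions with Disagreement Comparable to Angle

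Call a distribution on $\mathbb R^d\setminus\{0\}$ **$\lambda$-regular** if all unit vectors $u,v$ satisfy
$$\angle(u,v)/\lambda\le\rho(h_u,h_v)\le\lambda\,\angle(u,v).$$
This is our formulation of the angle condition behind the "$\lambda$-good" distributions of [CEMV10]. It forces $\lambda\ge\pi$, and the uniform distribution on the sphere is $\pi$-regular. Rescaling points does not affect homogeneous halfspaces, so for these distributions we assume $\|X_t\|=1$.

Isotropic log-concave distributions are $\lambda$-regular for a universal $\lambda$. Indeed, their two-dimensional marginal densities are at least $c$ on the disc of radius $c$ about the origin, and at most $Ce^{-c\|z\|}$ everywhere (see [LV07, BL13]).

**Theorem 3.** *Let $\mathbb C=\mathbb C_{\rm hom}$ and let $\mathcal P$ be $\lambda$-regular. There is an algorithm with no parameters, running in time $O(d)$ per round, such that for every $\mathbf h^*\in S_{\boldsymbol\Delta}$, every $1\le m<T$ and every $\delta$, with probability at least $1-\delta$,*
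$$\mathrm{er}_T(\hat h_T)\le C\lambda^2\Bigg(\sum_{j=T-m+1}^T\Delta_j+\frac{\lambda^4d+\ln(1/\delta)}m\Bigg).$$
*In particular, $\mathrm{er}_T(\hat h_T)\le C\lambda^6\varepsilon_T$ with probability at least $1-\delta$.*

The algorithm is the modified Perceptron of [DKM09], which was applied to drift in [CEMV10] and used for initialization in [HKY15]. Our contribution here is the analysis.

> **Algorithm: ModPerceptron**
> 1. Let $w_1$ be any unit vector. On round $t$, predict with $\hat h_t=h_{w_t}$.
> 2. After a mistake, set $w_{t+1}=w_t-2(w_t\cdot X_t)X_t$. Otherwise set $w_{t+1}=w_t$.

We first show that the angle condition by itself controls the mass of bands.

**Lemma 4.** *If $\mathcal P$ is $\lambda$-regular, then for every unit vector $w$ and every $s>0$,*
$$\mathbb P(|w\cdot X|\le s)\le13\lambda s\sqrt d,\qquad \mathbb E\min\Big\{1,\frac{s^2}{(w\cdot X)^2}\Big\}\le26\lambda s\sqrt d.$$

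*Proof.* For the first inequality we may assume $s\le1/\sqrt d$. Let $G$ be a standard Gaussian vector in $w^\perp$, and let $v$ be the direction of $w+sG$. Then $\mathbb E\rho(h_w,h_v)\le\lambda s\,\mathbb E\|G\|\le\lambda s\sqrt d$. If $|w\cdot x|\le s$, then $G\cdot x$ has variance at least $1/2$, so $h_v(x)\ne h_w(x)$ with probability at least $\mathbb P(N(0,1)>\sqrt2)>1/13$. Fubini's theorem gives the first inequality.

The second follows because its left side is at most $\int_0^1\mathbb P(|w\cdot X|\le s/\sqrt y)\,dy$. ∎

**Lemma 5.** *Let $w,u$ be unit vectors at angle $\theta$. Let $\theta'$ be the angle to $u$ after one step of ModPerceptron from $w$ on the example $(X,h_u(X))$. Then $\theta'\le\theta$. Moreover, for every $s>0$, with probability at least $\theta/(2\lambda)-13\lambda s\sqrt d$,*
$$|w\cdot X|>s\qquad\text{and}\qquad\theta^2-\theta'^2\ge4(w\cdot X)^2.$$

*Proof.* An update preserves the norm and gives $\cos\theta'-\cos\theta=2|w\cdot X||u\cdot X|$. Hence $\theta'\le\theta$. Since $\cos\theta'-\cos\theta\le(\theta^2-\theta'^2)/2$, every mistake yields $\theta^2-\theta'^2\ge4|w\cdot X||u\cdot X|$.

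By Lemma 4, it remains to show that mistakes with $|u\cdot X|\ge|w\cdot X|$ have probability at least $\theta/(2\lambda)$. That lemma also shows that hyperplanes through the origin have mass zero. If $\theta=\pi$, the probability in question is therefore $1$. Otherwise, let $v$ be the direction of $w+u$. The event $(w\cdot X)(v\cdot X)<0$ has probability at least $\theta/(2\lambda)$, and it implies such a mistake. ∎

*Proof of Theorem 3.* Write $h_t^*=h_{u_t}$, $\theta_t=\angle(w_t,u_t)$ and $\theta_t'=\angle(w_{t+1},u_t)$. By regularity,
$$\theta_{t+1}\le\theta_t'+\lambda\Delta_{t+1}.\tag{6}$$
For $T-m\le t\le T$, put $\phi_t=\theta_t+\lambda\sum_{j=t+1}^T\Delta_j$. Then $\phi_T=\theta_T$ and $\phi_t-\phi_{t+1}\ge\theta_t-\theta_t'\ge0$. Let
$$\eta=\frac1{52^2\lambda^4d},\qquad\beta=2\lambda\sum_{j=T-m+1}^T\Delta_j+\frac{16\lambda(1/\eta+\ln(1/\delta))}m.$$
It suffices to prove $\mathbb P(\theta_T>\beta)\le\delta$, and we may assume $\beta<\pi$.

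If $\phi_t>\beta$, then $\theta_t\ge\phi_t/2$. Apply Lemma 5 with $s=\theta_t\sqrt\eta$. Given the past, with probability at least $\theta_t/(4\lambda)\ge\phi_t/(8\lambda)$,
$$\phi_t-\phi_{t+1}\ge\frac{\theta_t^2-\theta_t'^2}{2\theta_t}\ge2\eta\theta_t\ge\eta\phi_t.$$
For $T-m\le t<T$, define $Z_t=(\beta/\phi_t)\,\mathbf 1[\phi_{t+1}\le(1-\eta)\phi_t]$ if $\phi_t>\beta$, and $Z_t=1$ otherwise. Each $Z_t$ lies in $[0,1]$ and has conditional mean at least $\beta/(8\lambda)$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we get
$$\mathbb E\exp\Big(-\sum_tZ_t\Big)\le e^{-m\beta/(16\lambda)}\le\delta e^{-1/\eta}.$$
If $\theta_T>\beta$, then every $\phi_t$ exceeds $\beta$, and
$$\sum_tZ_t\le\frac\beta\eta\sum_t\Big(\frac1{\phi_{t+1}}-\frac1{\phi_t}\Big)<\frac1\eta.$$
By Markov's inequality, this has probability at most $\delta$. ∎

**Remark.** The proof uses only (6) and the regularity of the conditional law of each $X_t$. So the distribution may also change from round to round, as [CEMV10] allows.

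Theorem 3 also covers occasional jumps with $\Delta_t=1$. Integrating over $\delta$, the expected error $m$ rounds after the latest jump is $O(\sqrt{d\Delta}+\min\{1,d/m\})$ for fixed $\lambda$. Each jump thus costs $O(d\,\mathrm{Log}(1/(d\Delta)))$ additional mistakes, compared with $\tilde O(\sqrt{d/\Delta})$ in [HKY15].

### 5.3 The Boolean Cube and Other Product Distributions

Both preceding arguments use the fact that thin bands have small mass, which fails for discrete distributions. In this subsection, the coordinates of $X\sim\mathcal P$ are independent with mean $0$ and variance $1$. Each coordinate $\zeta$ satisfies $\mathbb Ee^{\zeta^2/\sigma^2}\le2$ and takes rational values of bit length at most $B$. Constants may depend on $\sigma$.

**Theorem 4.** *Let $\mathbb C=\mathbb C_{\rm aff}$, let $\mathcal P$ be as above, and let $M<\infty$. There is an algorithm, given only $d,\delta,M,\sigma,B$ and running in time $\mathrm{poly}(D,M,B)$ per round, such that for every $\mathbf h^*\in S_{\boldsymbol\Delta}$ and $T\ge2$, with probability at least $1-\delta$,*
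$$\mathrm{er}_T(\hat h_T)\le C\varepsilon_T\,\mathrm{Log}^2(M/D).$$
*For $\mathbf h^*\in S_\Delta$, $M=\lceil\sqrt{D/\Delta}\rceil$ and $T>M$, this is $O\big(\sqrt{D\Delta}\,\mathrm{Log}^2(1/(D\Delta))\big)$.*

For a sufficiently large constant $C_1$, set
$$k=3D,\qquad L=\lceil C_1\mathrm{Log}(M/k)\rceil,\qquad N=2^{12}kL^2.$$
We run Vote with $K=N/D$ and the following subroutine. The parameter $\gamma\in(0,1)$ and a limit on the number of iterations are specified in the proof. If the limit is exceeded, the subroutine returns an arbitrary halfspace.

> **Subroutine: CutFit**$((x_1,y_1),\ldots,(x_n,y_n))$
> 1. Put $z_i=y_i(1,x_i)$, and start the ellipsoid method from the unit ball of $\mathbb R^{d+1}$.
> 2. Let $w$ be the current center. If fewer than $N$ indices have $w\cdot z_i\le0$, return $x\mapsto\mathrm{sign}(w\cdot(1,x))$.
> 3. Otherwise choose $N$ such indices and compute their weights $\omega_i$ by Lemma 6. Keep the half-ellipsoid on which $(u-w)\cdot\sum_i\omega_iz_i\ge0$, update the ellipsoid, and go to Step 2.

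The next lemma finds a valid cut even though some of the chosen examples are mislabeled. The idea of separating the few small eigenvalues of the second-moment matrix of the mistakes is from [DIM26], where it is used to build a decision list. Our reweighting is related to Forster's transform [For02] and to M-estimators of scatter [KT91].

**Lemma 6.** *Suppose $z_1,\ldots,z_N$ satisfy:*

*(a) $\sum_{i\in I}(v\cdot z_i)^2\le kL\|v\|^2$ for all $v$ and all $I$ with $|I|\le k$;*

*(b) $\sum_iz_iz_i^\top$ has at most $L$ eigenvalues below $N/4$.*

*In time $\mathrm{poly}(N,d,\log(1/\gamma))$ one can compute positive weights $\omega_i$ with the following property. If $\|u\|\le1$ and $u\cdot z_i\ge\gamma$ for all but at most $k$ indices, then $u\cdot\sum_i\omega_iz_i>0$.*

*Proof.* In an orthonormal eigenbasis, write $z_i=(a_i,b_i)$, where $a_i$ holds the at most $L$ coordinates with eigenvalue below $N/4$. Thus $\sum_ib_ib_i^\top\succeq(N/4)I$. Let $\tau=64k$ and $\xi=\gamma^2/4$.

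For $p\in(0,1]^N$, let the matrix $R$ minimize $\sum_ip_i\|a_i-Rb_i\|^2$, and define
$$r_i=a_i-Rb_i,\qquad\Sigma(p)=\xi I+\sum_ip_ir_ir_i^\top,\qquad l_i=r_i^\top\Sigma(p)^{-1}r_i,\qquad t_i=p_i(1+\tau l_i).$$
Start from $p=(1,\ldots,1)$. While some $t_i\notin[1/2,2]$, replace $p$ by $p'$, where $p_i'=1/(1+\tau l_i)$ for all $i$. At termination, output $\omega_i=\sqrt{p_i}$.

*Termination.* Let $\Psi(p)=\tau\ln\det\Sigma(p)+\sum_i(p_i-\ln p_i)$. Least squares minimizes the residual matrix in the semidefinite order, so $\Sigma(p')\preceq\xi I+\sum_ip_i'r_ir_i^\top$. Concavity of $\ln\det$ then gives
$$\Psi(p')-\Psi(p)\le\sum_i\Big[(p_i'-p_i)(1+\tau l_i)+\ln\frac{p_i}{p_i'}\Big]=-\sum_i(t_i-1-\ln t_i)\le-\frac18.$$
Initially $\Psi\le N+\tau L\ln N$, and always $\Psi\ge N+\tau L\ln\xi$. So there are at most $8\tau L\ln(N/\xi)$ iterations.

*Few weights are small.* At termination, $p_il_i\le2/\tau$ for all $i$, and $\sum_ip_il_i=\mathrm{tr}(I-\xi\Sigma^{-1})\le L$. Call $i$ *light* if $p_i<1/4$. A light index has $\tau p_il_i=t_i-p_i>1/4$, so there are at most $256kL$ light indices. Splitting them into groups of size at most $k$ and using (a), we get, for every $\beta$,
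$$\sum_ip_i(\beta\cdot b_i)^2\ge\frac14\Big(\frac N4-256kL^2\Big)\|\beta\|^2\ge\frac N{32}\|\beta\|^2.\tag{7}$$

*The cut is valid.* Write $u=(\alpha,\alpha')$ and $\beta=\alpha'+R^\top\alpha$, so that $u\cdot z_i=\alpha\cdot r_i+\beta\cdot b_i$. Put $f_i=\omega_i\,u\cdot z_i$ and $Q=\sum_if_i^2$. The normal equations $\sum_ip_ir_ib_i^\top=0$ give
$$Q=\sum_ip_i(\alpha\cdot r_i)^2+\sum_ip_i(\beta\cdot b_i)^2.$$
Some index that is not light has $u\cdot z_i\ge\gamma$, so $Q\ge\xi\ge\xi\|\alpha\|^2$. Hence $\alpha^\top\Sigma\alpha\le2Q$, and by Cauchy–Schwarz,
$$p_i(\alpha\cdot r_i)^2\le p_il_i\,\alpha^\top\Sigma\alpha\le\frac Q{16k}.$$
Also $\|\beta\|^2\le32Q/N$ by (7). Using (a) again, every $I$ with $|I|\le k$ satisfies
$$\sum_{i\in I}f_i^2\le\frac Q8+\frac{64kL}NQ\le\frac Q4.$$

It follows that the entries of $f$ outside the $k$ largest in magnitude are each at most $\sqrt{Q/(4k)}$ in magnitude, while their squares sum to at least $3Q/4$. So $\sum_i|f_i|\ge\frac32\sqrt{kQ}$. At most $k$ entries are negative, and by Cauchy–Schwarz their magnitudes sum to at most $\frac12\sqrt{kQ}$. Therefore $\sum_if_i\ge\frac12\sqrt{kQ}>0$. ∎

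**Lemma 7.** *Let $n\le M$. With probability at least $1-e^{-k}$, any $N$ of the vectors $(1,X_1),\ldots,(1,X_n)$, taken with any signs, satisfy (a) and (b).*

*Proof.* The signs are irrelevant, and we may assume $n\ge N$.

For a fixed set of $k$ indices, the matrix with rows $(1,X_i)$ has squared operator norm at most $C(k+d+s)$ with probability at least $1-2e^{-s}$ [Ver18, Theorem 4.4.5]. Take $s=Ck\,\mathrm{Log}(M/k)$ and a union bound over the at most $(eM/k)^k$ sets. For large $C_1$, this proves (a) with probability at least $1-e^{-k}/2$.

Suppose (b) fails for some $N$ points. The span of the eigenvectors with small eigenvalue then contains an $L$-dimensional subspace orthogonal to the constant coordinate. So some $A\in\mathbb R^{L\times d}$ with orthonormal rows has $\sum_i\|AX_i\|^2<NL/4$ over these points. At least $N/2$ of them must lie in
$$F_A=\{x:\|Ax\|^2<L/2\}.$$

The Hanson–Wright inequality [Ver18, Theorem 6.2.1] gives $\mathcal P(F_A)\le2e^{-cL}$. The sets $F_A$ are defined by one inequality of degree two in $Ld$ parameters, so they have VC dimension at most $CLd\le CLk$ [GJ95]. By Lemma 1, with probability at least $1-e^{-k}/2$, every $F_A$ contains at most
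$$4Me^{-cL}+CLk\,\mathrm{Log}(M/k)$$
sample points. For large $C_1$ this is less than $N/2$, so (b) holds. ∎

*Proof of Theorem 4.* We check that CutFit is $(N/D)$-accurate at $(n,D)$ for $n\le M$. By (2) and Lemma 7, except with probability $e^{-5D/4}+e^{-3D}\le e^{-D}$, some halfspace mislabels at most $k$ examples and the conclusion of Lemma 7 holds.

Over the correctly labeled examples, the system $u\cdot z_i\ge1$ is feasible: shift the threshold slightly and rescale. By the standard bounds for rational linear systems [GLS88], it has a solution of norm at most $2^{\mathrm{poly}(d,B)}$. So, for a fixed $\gamma=2^{-\mathrm{poly}(d,B)}$, the unit ball contains a ball of radius $\gamma$ whose points $u$ all satisfy $u\cdot z_i\ge\gamma$ on these examples.

In Step 3 we have $w\cdot\sum_i\omega_iz_i\le0$, so by Lemma 6 every cut retains this ball. The ellipsoid method therefore stops within $O(d^2\log(1/\gamma))$ iterations, which we take as the limit. Its output mislabels fewer than $N$ examples. Theorem 1 with $K=N/D=O(\mathrm{Log}^2(M/D))$ completes the proof. ∎

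## 6 Active Learning

Suppose now that, after predicting, the learner sees $Y_t$ only if it requests it. In this section, constants depend on $\lambda$.

**Theorem 5.** *Let $\mathbb C=\mathbb C_{\rm hom}$ and let $\mathcal P$ be $\lambda$-regular. There is an algorithm, given $\lambda$ and $\Delta$ and running in time $O(d)$ per round, such that for every $\mathbf h^*\in S_\Delta$, the expected numbers of mistakes and of label requests in the first $T$ rounds are both*
$$O\big(\sqrt{d\Delta}\,T+\sqrt{d/\Delta}\big).$$

The algorithm requests labels with a probability that decreases with the margin, a device used in [CGZ06].

> **Algorithm: ActivePerceptron**
> 1. Run ModPerceptron for $t_0=\lceil\sqrt{d/\Delta}\rceil$ rounds, requesting every label.
> 2. On each later round, predict with $h_{w_t}$ and request $Y_t$ with probability $\min\{1,s^2/(w_t\cdot X_t)^2\}$, where $s=\lambda\sqrt{2\Delta}$.
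> 3. Update as in ModPerceptron if the label was requested. Otherwise keep $w_t$.

*Proof.* We may assume $d\Delta\le1$. By Lemma 4, each round after $t_0$ requests a label with probability at most $26\lambda s\sqrt d=O(\sqrt{d\Delta})$. This proves the bound on requests.

For the mistakes, use the notation from the proof of Theorem 3, and let $t>t_0$. On the event in Lemma 5, the request probability times the decrease in squared angle is at least $4s^2$. Updates never increase the angle, so
$$\mathbb E[\theta_t^2-\theta_t'^2\mid\text{past}]\ge4s^2\Big(\frac{\theta_t}{2\lambda}-13\lambda s\sqrt d\Big)=4\lambda\Delta\theta_t-O(\Delta\sqrt{d\Delta}).$$
By (6), $\theta_{t+1}^2\le\theta_t'^2+2\lambda\Delta\theta_t+\lambda^2\Delta^2$. Combining the two inequalities,
$$2\lambda\Delta\,\mathbb E\theta_t\le\mathbb E\theta_t^2-\mathbb E\theta_{t+1}^2+O(\Delta\sqrt{d\Delta}).$$
Integrating the tail bound of Theorem 3 with $m=t_0$ gives $\mathbb E\theta_{t_0+1}^2=O(d\Delta)$. Summing over $t$ therefore yields $\sum_{t_0<t\le T}\mathbb E\theta_t=O(d+\sqrt{d\Delta}\,T)$. The result follows, since $\mathrm{er}_t(\hat h_t)\le\lambda\theta_t$ and $d\le t_0$. ∎

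## 7 Matching Lower Bounds

The lower bound of [HL94] uses a specially constructed distribution. Here we show that the constant-drift rates of Theorems 2 and 3, and the mistake rate of Theorem 5, are optimal for each distribution they cover.

**Theorem 6.** *Let $\mathbb C=\mathbb C_{\rm hom}$ and let $\mathcal P$ be $\lambda$-regular. There is $c>0$, depending only on $\lambda$, such that the following hold for every $\Delta$ and every algorithm, even one that knows $\mathcal P$ and $\Delta$.*

1. *For every $T$ and $\delta\le1/e$, some $\mathbf h^*\in S_\Delta$ forces $\mathrm{er}_T(\hat h_T)\ge c\min\{1,\sqrt{D\Delta}\}$ with probability greater than $\delta$.*
2. *For every sufficiently large $T$, some $\mathbf h^*\in S_\Delta$ forces at least $c\min\{1,\sqrt{d\Delta}\}\,T$ expected mistakes in the first $T$ rounds.*

*The same holds for $\mathbb C_{\rm aff}$ under every log-concave density, with $c$ universal.*

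*Proof.* An affine change of coordinates makes any log-concave density isotropic and preserves $\mathbb C_{\rm aff}$. So it suffices to treat regular distributions. Put
$$r=\frac{\min\{1,\sqrt{d\Delta}\}}{300\lambda},\qquad m=\lceil\lambda r/\Delta\rceil,\qquad\epsilon=\frac{e^{-6}r}{4\lambda}.$$

Define a *move* from a unit vector $u$, known to the learner, as follows. Draw $\xi$ uniformly from the unit ball of $u^\perp$, and let $v$ be the direction of $u+r\xi$. The target travels along the arc from $u$ to $v$ in $m$ equal steps, and then rests for $m$ rounds. Each step has angle at most $r/m\le\Delta/\lambda$, so the drift constraint holds.

*A move reveals little information.* During the move, the label of $x$ can differ from $h_u(x)$ only if $r|\xi\cdot x|\ge|u\cdot x|$. Since $\mathbb E(\xi\cdot x)^4\le3/d^2$, the probability $p$ that it differs satisfies
$$\sqrt p\le\min\Big\{1,\frac{(2r/\sqrt d)^2}{(u\cdot x)^2}\Big\}.$$
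A Bernoulli($p$) variable has entropy at most $2\sqrt p$. By Lemma 4, each label thus has conditional entropy at most $104\lambda r$ given its point. The points are independent of $\xi$, so the mutual information between $\xi$ and the $2m$ examples is at most
$$208\,m\lambda r\le208(\lambda^2r^2/\Delta+\lambda r)\le d.$$

*Small error requires more information.* Suppose a fixed classifier is within $\epsilon$ of both $h_v$ and $h_{v'}$, corresponding to $\xi$ and $\xi'$. Then $\angle(v,v')\le2\lambda\epsilon$. Computing the area of the triangle with vertices $0$, $u+r\xi$, $u+r\xi'$ in two ways gives $r\|\xi-\xi'\|\le2\angle(v,v')$, so $\|\xi-\xi'\|\le e^{-6}$.

Any fixed classifier is therefore within $\epsilon$ of $h_v$ with probability at most $e^{-6(d-1)}$. By Fano's inequality in its continuum form (see [DW13]), any classifier $\hat h$ computed from the examples satisfies
$$\mathbb P\big(\rho(\hat h,h_v)\le\epsilon\big)\le\frac{d+\ln2}{6(d-1)}<\frac12.\tag{8}$$

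For the second claim, concatenate moves with fresh randomness, revealing the starting vector of each. By (8), every resting round has expected error at least $\epsilon/2$. Averaging over the moves gives a fixed target sequence as required.

For the first claim, time a single move to reach $v$ on round $T$, omitting its beginning if $T<m$. By (8), some value of $\xi$ forces error at least $\epsilon$ with probability greater than $1/2$. This proves the claim when $d\ge\ln(1/\delta)$.

When $d<\ln(1/\delta)$, take instead $r=\min\{1,\sqrt{\Delta\ln(1/\delta)}\}/(3\lambda)$ and compare two target sequences. One stays at $u$. The other leaves $u$ and, in $\lceil\lambda r/\Delta\rceil$ equal steps, reaches a vector at angle $r$ on round $T$.

Before round $T$, the two targets differ on at most $\lambda r/\Delta$ rounds, each time on a region of mass at most $\lambda r\le1/3$. So they produce identical labels with probability at least $e^{-2\lambda^2r^2/\Delta}\ge\delta^{2/9}$. On that event, the learner has error at least $r/(2\lambda)$ for one of the two. Hence one sequence forces this error with probability at least $\delta^{2/9}/2>\delta$. ∎
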